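# Graph Planning with Known Mean and Bounded Variance of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-horizon planning one seeks a path in a weighted graph that has collected the largest sum of weights when it is stopped. Chatterjee and Doyen showed that the optimal value is computable in polynomial time when the stopping time is exactly $T$, and also when an adversary draws it from any distribution of mean $T$. These are the cases $S=0$ and $S=\infty$ of a single problem, in which the adversary must keep the variance at most $S$.

We show that this problem is NP-complete for every fixed rational $S>0$, with the weights and $T$ in binary. It is also NP-complete for $T=1$, with the weights and $S$ in binary. It is solvable in polynomial time if the weights are in unary, or if both $T$ and $S$ are. If the adversary pays for variance at a given rate instead of obeying a bound, the problem is solvable in polynomial time with all numbers in binary. This gives a fully polynomial approximation scheme for the utility lost to bounded variance. Finally, when the stopping time has a deadline given in unary, any fixed number of prescribed moments can be handled in polynomial time.

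## 1 Introduction

*Finite-horizon planning.* A plan is an infinite path in a weighted graph, and its utility at time $t$ is the weight of its first $t$ edges. For a fixed horizon $T$, the best utility is obtained from a power of the weight matrix in the max-plus algebra. This takes polynomial time even when $T$ is in binary.

*Expected horizon.* Chatterjee and Doyen [1] let an adversary choose the distribution of the stopping time, subject only to having mean $T$. They proved that stationary plans are then optimal, and that the optimal value and an optimal plan are computable in polynomial time. They later showed that for Markov chains the exact problem is inter-reducible with the Positivity problem [2]. Both works constrain only the mean.

*Bounded variance.* An adversary constrained only by the mean may stop almost every run at once and let a few continue for a very long time. A planner who can estimate the mean duration of a task can often estimate its spread too. We therefore ask what happens when the variance must be at most $S$. Since $S=0$ and $S=\infty$ are both tractable, one might expect the values in between to be tractable as well. Mean and variance constraints are standard in robust optimization since Scarf [3], and moment constraints have been used for uncertain edge costs [4]. We know of no study of them for the horizon of a graph planning problem.

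*Bounded vs. penalized variance.* One can also allow the adversary any variance, but charge it $c$ per unit. In robust control, constraint and penalty formulations are linked by Lagrange duality [5]. They are linked here too, but their complexities differ.

*Results.* We prove the following (see Table 1).

- With penalized variance, the optimal value and an optimal plan are computable in polynomial time (Theorem 1).
- With bounded variance, they are computable in polynomial time if the weights are in unary, or if both $T$ and $S$ are. For binary inputs, the loss relative to the fixed horizon has a fully polynomial approximation scheme (Theorem 2).
- With bounded variance and binary weights, the problem is NP-complete for every fixed rational $S>0$ with $T$ in binary. It is also NP-complete for $T=1$ with $S$ in binary (Theorem 3).
- With $k$ prescribed moments and a deadline in unary, the problem is solvable in time $f(k)N^{O(k)}$ for input size $N$. Under the exponential time hypothesis (ETH), the exponent cannot be $o(k)$ (Theorem 4).

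| | binary input | unary weights | unary $T$ and $S$ |
|---|---|---|---|
| Variance $0$, or unrestricted [1] | PTIME | PTIME | PTIME |
| Penalized variance | **PTIME** | **PTIME** | **PTIME** |
| Variance at most $S$ | **NP-complete** | **PTIME** | **PTIME** |

*Table 1: Complexity of planning with mean stopping time $T$. Bold entries are proved here.*

*Relation to earlier techniques.* The description of values by polynomial lower bounds is classical moment duality [6], and the case of lines is the geometric interpretation of [1]. We also take from [1] the ideas of deleting and repeating cycles, and of splicing paths where they touch the lower bound. Staying above a curve is an energy condition [7], and we use the zero-energy vertices of [8]. Skipping through time along a monotone family of vertex sets appears in [9]. The encoding of clauses by cycles is due to Stockmeyer and Meyer [10].

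## 2 Preliminaries

*Weighted graphs.* A weighted graph $G=\langle V,E,w\rangle$ has integer weights and an initial vertex $v_0$, and every vertex has a successor. Let $n=|V|$, and let $W\ge1$ be an integer bound on the absolute weights. Paths may repeat vertices. Numbers are in binary unless stated otherwise.

*Plans and utilities.* For a path, $u_t$ denotes the weight of its first $t$ edges. (In [1], $u_t$ counts $t+1$ edges. An extra initial edge of weight $0$ turns our instances into theirs.) A *plan* is an infinite path $\rho=v_0v_1\dots$. To *compute* a plan is to output a rule that returns the edge taken at vertex $v$ and time $t$, in time polynomial in the size of the rule and $\log t$.

*Values.* Let $T\ge1$ be an integer and $S>0$ a rational. With $\delta$ ranging over the distributions on $\mathbb N$ of mean $T$, define
$$\mathit{val}(\rho,T,S)=\inf_{\mathrm{Var}(\delta)\le S}\mathbb E_\delta(u),\qquad \mathit{val}(G,T,S)=\sup_\rho \mathit{val}(\rho,T,S).$$
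We write $\mathit{val}(G,T,0)$ for the fixed-horizon value. The *penalized value* at rate $c\ge0$ is
$$F(c)=\sup_\rho\,\inf_\delta\,\big(\mathbb E_\delta(u)+c\,\mathrm{Var}(\delta)\big).$$
The function $F$ is nondecreasing and at most $\mathit{val}(G,T,0)$. The value studied in [1] is $F(0)$.

*Exact search.* Suppose an unknown rational has numerator and denominator bounded by $Q$, and can be compared with any given rational. Bisection and continued fractions then find it with $O(\log Q)$ comparisons [11]. We call this *exact search*.

*Parabolas.* A *parabola* is a polynomial $p(t)=a+b(t-T)-c(t-T)^2$ with *curvature* $c\ge0$. Let $L(p)=a-cS$, and extend $L$ linearly to all quadratic polynomials. A plan is *$p$-safe* if $u_t\ge p(t)$ for all $t\in\mathbb N$. Its *contacts* are the times at which equality holds. A parabola is *feasible* if some plan is safe for it.

**Lemma 1 (Duality).** *The value $\mathit{val}(\rho,T,S)$ is the maximum of $L(p)$ over the parabolas for which $\rho$ is safe. The value $F(c)$ is the maximum of $p(T)$ over the feasible parabolas of curvature $c$. Consequently*
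$$\mathit{val}(G,T,S)=\max_{p\text{ feasible}}L(p)=\max_{c\ge0}\,\big(F(c)-cS\big).\tag{1}$$
*Each set of maximizers is compact.*

*Proof.* Taking expectations in $u_t\ge p(t)$ shows that the values are at least the stated quantities.

Conversely, fix $\rho$. Let $\Phi(x,y)$ be the infimum of $\mathbb E(u)$ over the distributions with $\mathbb E(t-T)=x$ and $\mathbb E(t-T)^2\le y$. This function is convex and nonincreasing in $y$. It is never $-\infty$, since $|u_t|\le Wt$, and it is finite near $(0,S)$. So it has a subgradient $(b,-c)$ at $(0,S)$, with $c\ge0$. The Dirac distribution at $t$ gives
$$u_t\ge\Phi(0,S)+b(t-T)-c\big((t-T)^2-S\big).$$
The right side is a parabola $p$ with $L(p)=\mathit{val}(\rho,T,S)$. For the penalized value, apply the same argument to $u_t+c(t-T)^2$ with only the variable $x$.

The feasible parabolas form a closed set, by König's lemma. The constraints $p(t)\le Wt$ at $t=T-1,T,T+1$ bound $(a,b,c)$ once $L(p)$ is bounded below. Hence the suprema over plans are attained, on compact sets. ∎

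**Lemma 2 (Perturbation).** *Let $\rho$ be $p$-safe, where $p$ has positive curvature. Then $\rho$ has finitely many contacts. If a polynomial $d$ of degree at most $2$ is nonpositive at every contact, then $\rho$ is $(p+\varepsilon d)$-safe for all small $\varepsilon>0$.*

*Proof.* The difference $u_t-p(t)$ grows quadratically. So $d(t)/(u_t-p(t))$ is bounded over the times that are not contacts. ∎

**Example 1.** Let $v_0$ have a self-loop of weight $1$ and an edge of weight $B\ge T$ to a sink, whose self-loop has weight $0$. For an integer $z$ with $S\le z\le T$, define
$$\delta_z(T-z)=\frac S{z(z+1)},\qquad \delta_z(T)=1-\frac Sz,\qquad \delta_z(T+1)=\frac S{z+1}.$$
This distribution has mean $T$ and variance $S$. The plan that takes the first loop $T-z$ times has value
$$T+B-z-\frac{SB}{z(z+1)}.$$
The upper bound comes from $\delta_z$, and the lower bound from the parabola $T+B-z-B\frac{(T-t)(T-t+1)}{z(z+1)}$. The best of these plans leaves about $(2SB)^{1/3}$ steps early, when this number lies between $S$ and $T$.

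## 3 Expected Finite-horizon: Penalized Variance

**Theorem 1.** *Given $G$, $T$ and a rational $c\ge0$, the value $F(c)$ and a plan attaining it can be computed in polynomial time.*

The case $c=0$ is the result of [1], so let $c>0$. We first solve the problem of staying above one given parabola, and then optimize the parabola.

*Required utility.* Fix $q(t)=\beta t-ct^2$ for $t\in\mathbb Z$, and let $s_t=q(t+1)-q(t)$. Let $U(t,v)$ be the least $y$ such that some infinite path from $v$ satisfies $y+u_j\ge q(t+j)$ for all $j\ge0$. Then $R(t,v)=U(t,v)-q(t)$ satisfies
$$R(t,v)=\max\Big\{0,\ \min_{(v,v')\in E}\big(R(t+1,v')+s_t-w(v,v')\big)\Big\}.\tag{2}$$
Following minimizing edges gives a suitable path.

Since $s_t$ is decreasing, $R(t,v)$ is nonincreasing in $t$. So the set $Z_t=\{v:R(t,v)=0\}$ grows with $t$, and it equals $V$ once $s_t\le-W$. Fix a time $\theta_0\ge0$ of polynomial bit size with $s_{\theta_0}\le-W$. The times up to $\theta_0$ split into at most $n+1$ *phases*, the maximal intervals on which $Z_t$ is constant.

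Consider a phase with right end $\theta$, and let $Z=Z_\theta$. An *escape* from $(t,v)$ consists of a time $t'\in[t,\theta]$ and a path $\pi$ of length $t'-t$ from $v$ to some $v'$, such that:

- no vertex of $\pi$ before the last is in $Z$;
- either $v'\in Z$ or $t'=\theta$.

Its *cost* is $q(t')+R(\theta,v')-w(\pi)$. Let $M$ be the max-plus weight matrix of $G$ without the edges that start in $Z$. For given $t'$ and $v'$, the best $\pi$ has weight $M^{t'-t}(v,v')$.

**Lemma 3.** *For $t$ in the phase, $U(t,v)$ is the least cost of an escape from $(t,v)$. For rational $q$ and any $t$, the value $U(t,v)$ and the partition of $[t,\theta_0]$ into phases are computable in polynomial time.*

*Proof.* For every $t\le\theta$, write the least cost as $q(t)+R'(t,v)$. For $t<\theta$, put
$$R^+(t,v)=\min_{(v,v')\in E}\big(R'(t+1,v')+s_t-w(v,v')\big).$$
Then $R'(\theta,\cdot)=R(\theta,\cdot)$. For $t<\theta$, we have $R'(t,v)=0$ on $Z$ and $R'(t,v)=R^+(t,v)$ outside $Z$. Within the phase this is the recurrence (2), which proves the first claim.

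Given $R(\theta,\cdot)$, we can evaluate $R'$ as follows. If an escape has $t+n\le t'\le\theta-n$, then its path contains a cycle of length at most $n$. Deleting the cycle and doubling it give two escapes. Their average cost is smaller than the original cost, because $q$ is strictly concave. So only the values $t'<t+n$ and $t'>\theta-n$ matter. Each needs one power of $M$, computed by repeated squaring.

It remains to find the preceding phase. For $v\notin Z$, we have
$$\max\{0,R^+(\theta-1,v)\}=R(\theta-1,v)\ge R(\theta,v)>0.$$
Hence $R'(\theta-1,\cdot)\ge R'(\theta,\cdot)$. By downward induction, $R'$ and $R^+$ are nonincreasing in $t$. The preceding phase ends at the largest $t<\theta$ such that $R^+(t,v)>0$ for some $v\in Z$. Binary search finds this time if it is in the required range, and there $R=\max\{0,R^+\}$. We start from $\theta_0$ and repeat at most $n+1$ times. ∎

*Critical slopes.* For a vertex $v$, let
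$$\beta_v(c)=\max_{\text{infinite paths from }v}\ \min_{j\ge1}\Big(\frac{u_j}j+cj\Big).$$
This is the largest $\beta$ for which $U(0,v)=0$, and it is increasing in $c$. The minimum is attained at some $j\le1+2W/c$, so $\beta_v(c)$ has polynomial bit size. Lemma 3 and exact search therefore compute it in polynomial time. Let $q_v$ and $U_v$ denote $q$ and $U$ for $\beta=\beta_v(c)$, and let
$$h_v(t)=q_v(T+t)-U_v(t,v_0).$$

**Lemma 4.** *$F(c)$ is the maximum of $h_v(t)$ over $v\in V$ and integers $-T\le t\le0$.*

*Proof.* The parabola $j\mapsto q_v(t+j)-U_v(t,v_0)$ is feasible, so $F(c)\ge h_v(t)$.

Conversely, among the feasible parabolas of curvature $c$ with $p(T)=F(c)$, choose one with the largest $b$. Take a $p$-safe plan. It has a contact at or before $T$, since otherwise Lemma 2 with $d=T+1-t$ would increase $p(T)$. Let $\tau\le T$ be its first contact and $v$ the vertex at that time.

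The tail of the plan shows that $p'(\tau)\le\beta_v(c)$. Suppose the inequality is strict, and replace the tail by a path attaining $\beta_v(c)$. Then $\tau$ is the only contact. Lemma 2 with $d=t-\tau$ increases $b$ without decreasing $p(T)$, a contradiction.

Hence $p(j)=q_v(j-\tau)-y$ for a constant $y$. Feasibility gives $y\ge U_v(-\tau,v_0)$, so $F(c)\le h_v(-\tau)$. ∎

*Proof of Theorem 1.* It suffices to maximize each $h=h_v$ on the intersection $[t^-,t^+]$ of a phase with $[-T,0]$. Write $q=q_v$. Let $t$ be the largest maximizer, and let $(t',\pi)$ be a cheapest escape from $(t,v_0)$. We try all times within $n$ of $t^-$ or $t^+$, so assume $t^-+n\le t\le t^+-n$.

If $t'<\theta$, then shifting both $t$ and $t'$ by $\pm1$ gives escapes. Since $q(T+t+i)-q(t'+i)$ is affine in $i$, we get $h(t-1)+h(t+1)\ge2h(t)$. This contradicts the choice of $t$.

So $t'=\theta$, and $\pi$ contains a cycle of some length $\ell\le n$ at some vertex $x$. By optimality of $\pi$, its weight is $M^\ell(x,x)$. Deleting the cycle gives an escape from $(t+\ell,v_0)$, and doubling it gives one from $(t-\ell,v_0)$. Neither improves on $h(t)$, so
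$$\big|q'(T+t)-M^\ell(x,x)/\ell\big|\le c\ell.$$
As $q'$ has slope $-2c$, each pair $(x,\ell)$ leaves at most $\ell+1$ candidates for $t$. We evaluate all candidates by Lemma 3, and (2) gives the plan for the best one. ∎

## 4 Expected Finite-horizon: Bounded Variance

The *price of variance* is $\Pi=\mathit{val}(G,T,0)-\mathit{val}(G,T,S)$. Our main results are the following.

**Theorem 2.** *Let $G$, $T$ and $S$ be given.*

1. *For rational $\varepsilon\in(0,1)$, a plan of value at least $\mathit{val}(G,T,S)-\varepsilon\Pi$ can be computed in time polynomial in the input size and $1/\varepsilon$.*
2. *The value and an optimal plan can be computed in time polynomial in the input size and $T+S$.*
3. *They can also be computed in time polynomial in the input size and $W$.*

**Theorem 3.** *Deciding whether $\mathit{val}(G,T,S)$ is at least a given rational is NP-complete. It is NP-hard for every fixed rational $S>0$, with $T$ in the input. It is also NP-hard for $T=1$, with $S$ in the input.*

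**Remark 1.** The two theorems settle all eight ways of writing the weights, $T$ and $S$ in unary or binary. The NP-complete cases are those in which the weights and at least one of $T$ and $S$ are in binary.

### 4.1 Theorem 2: Algorithms

Let $c^*$ be the least maximizer in (1). For every $c$, the plan given by Theorem 1 has value at least $F(c)-cS$. So it suffices to produce a short list of candidates for $c^*$. Every list will include $0$. We therefore assume $c=c^*>0$, and fix a feasible parabola $p$ of curvature $c$ that maximizes $L$.

#### 4.1.1 Contacts

For vertices $x,y$ joined by a path of length $m$, let
$$\gamma_{x,y,m}(c)=\max\ \min_{1\le j\le m}\Big(\frac{u_j}j+cj\Big),$$
where the maximum is over all such paths.

**Lemma 5.** *Every $p$-safe plan has at least three contacts. Let $\tau_1<\tau_2$ be the first two, at vertices $x$ and $y$. Let $\tau_*$ be the last, and let $m=\tau_2-\tau_1$. Then:*

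*(a) $\tau_1<T$ and $\tau_2\le T+S/(T-\tau_1)\le\tau_*$;*

*(b) $p'(\tau_1)=\gamma_{x,y,m}(c)$ and $p'(\tau_2)=\beta_y(c)$.*

*Proof.* If there are at most two contacts, some monic quadratic $d$ vanishes on them. By Lemma 2, both $p\pm\varepsilon d$ are feasible. Both are then optimal, and one has smaller curvature, a contradiction.

Lemma 2 and optimality give $L(d)\le0$ whenever $d$ is nonpositive on the contacts. The choices $d=(t-\tau_1)(t-\tau_*)$ and $d=-(t-\tau_1)(t-\tau_2)$ give
$$(T-\tau_1)(\tau_2-T)\le S\le(T-\tau_1)(\tau_*-T).$$
Since $S>0$ and $\tau_1<\tau_*$, this proves (a).

In (b), the plan itself shows that each left side is at most the right side. If an inequality were strict, we could replace the segment $[\tau_1,\tau_2]$, or the tail after $\tau_2$, by a maximizing path. The result would be a safe plan with at most two contacts. ∎

From now on, $\rho$ is a $p$-safe plan with the fewest contacts. Let $e_t=u_t-p(t)$, $s_t=p(t+1)-p(t)$ and $I=[\tau_1,\tau_*-1]$.

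A *cycle* of $\rho$ is an interval $C=[i,j]$ with $i<j$ and $v_i=v_j$. It is *short* if $j-i\le n$, so every window of $n$ steps contains a short cycle. Let $\mu_C$ be its mean weight, and let $s_C$ be the mean of $s_t$ over its steps. Its *loss* is $e_i-e_j=(j-i)(s_C-\mu_C)$.

**Lemma 6.** *The following hold.*

*(a) Every cycle that ends before $\tau_*$ has positive loss.*

*(b) $c\,(\tau_*-\tau_1-1)\le W$.*

*(c) Any family of non-overlapping cycles in $I$ has total loss at most $2n^2W$.*

*(d) For every integer $K\ge1$, every window of $3n^3WK$ steps in $I$ contains a short cycle $C$ of loss less than $1/K$. In particular, $0<s_C-\mu_C<1/K$.*

*Proof.* (a) Otherwise, repeat the cycle forever. The slopes $s_t$ strictly decrease, so each later traversal has strictly larger values of $e$ after each step than the first traversal. The new plan is safe and has fewer contacts.

(b) Safety next to the contacts gives $s_{\tau_1}\le W$ and $s_{\tau_*-1}\ge-W$. Moreover, $s_t$ decreases by $2c$ per step.

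(c) By these bounds on $s_t$, the value $e_t$ increases by at most $2W$ per step of $I$. It starts at $0$. By (a), it reaches a new maximum only at the first visit to a vertex within $I$. So $e_t\le2nW$ on $I$. The values of $e$ at successive visits to one vertex decrease, so non-overlapping cycles at that vertex lose at most $2nW$ in total.

(d) The window contains $3n^2WK$ non-overlapping short cycles. Apply (c). ∎

**Lemma 7.** *The last contact $\tau_*$ is bounded by a polynomial in $n,W,T,S$. Hence $c^*$ is a ratio of two integers in $[1,Q]$, for an efficiently computable $Q$ of polynomial bit size.*

*Proof.* By Lemma 5, $\tau_2\le T+S$. Put $K=2n\tau_2$ and $N=3n^3WK$. We may assume $\tau_*>\tau_2+N$. Take a cycle $C$ in $[\tau_2,\tau_2+N]$ as in Lemma 6(d), and let $\nu=(u_{\tau_2}-u_{\tau_1})/m$.

Since $\nu$ is the mean of $s_t$ between $\tau_1$ and $\tau_2$, we have $\mu_C<s_C<\nu$. Comparing denominators gives $\nu-\mu_C\ge1/(nm)\ge2/K$. Therefore
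$$1/K<\nu-s_C\le2c(\tau_2+N).$$
Lemma 6(b) now bounds $\tau_*$. Finally, $p$ interpolates three integer points whose coordinates have absolute value at most $W\tau_*$. ∎

#### 4.1.2 Approximation and small horizons

*Proof of Theorem 2(1).* Try $0$ and the rates $(1+\varepsilon)^j/Q$ up to $(1+\varepsilon)Q$. One of them satisfies $c^*\le c\le(1+\varepsilon)c^*$. Since $F$ is nondecreasing,
$$F(c)-cS\ge\mathit{val}(G,T,S)-\varepsilon c^*S.$$
Also $c^*S=F(c^*)-\mathit{val}(G,T,S)\le\Pi$. ∎

*Proof of Theorem 2(2).* We have $p'(\tau_1)-p'(\tau_2)=2c^*m$. By Lemma 5, for some vertices $x,y$ and some $m\le T+S$, the number $c^*$ is a root of
$$c\mapsto\beta_y(c)+2cm-\gamma_{x,y,m}(c).$$
This function is strictly increasing, because $\gamma_{x,y,m}$ grows at rate at most $m$.

To test whether $\gamma_{x,y,m}(c)\ge\beta$, run $m$ steps of dynamic programming from $x$. At step $j$, keep the largest weight at each vertex, and discard it if it is below $\beta j-cj^2$. Exact search with this test evaluates $\gamma_{x,y,m}(c)$.

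For each of the at most $n^2(T+S)$ triples $(x,y,m)$, a second exact search with the bound $Q$ yields at most one candidate. The correct triple yields $c^*$. ∎

#### 4.1.3 Small weights

Now $m$ may be exponential. We show that there are still few possibilities for $m$ and for the weight collected between the first two contacts. Put $K=4n^2$, $N=3n^3WK$ and $D=6NKW$.

**Lemma 8.** *If $m>D$, then:*

*(a) $|u_{\tau_2}-u_{\tau_1}-\mu m|\le D$ for a fraction $\mu\in[-W,W]$ with denominator at most $n$;*

*(b) $\tau_1<n^2$, and $\tau_2$ is within $N$ of $T+S/(T-\tau_1)$.*

*Proof.* By Lemma 6(b), $c<W/D$. So $s_t$ varies by less than $1/K$ over $3N$ steps.

Call a short cycle in $I$ *flat* if its loss is less than $1/K$. Cut $I$ into blocks of $N$ steps and a shorter remainder, and choose a flat cycle in each block. Two flat cycles in a common window of $3N$ steps have means that differ by less than $2/K<1/n^2$. These means have denominators at most $n$, so they are equal. Thus all flat cycles have the same mean $\mu$.

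(a) We have
$$u_{\tau_2}-u_{\tau_1}-\mu m=\sum_{\tau_1\le t<\tau_2}(s_t-\mu).$$
Each term has absolute value less than $2/K$. So the first block, the last block and the remainder contribute at most $3N$ in absolute value. Every other step lies between the chosen cycles of the two neighboring blocks. Its term is therefore positive, and at most the loss of the earlier of these cycles. By Lemma 6(c), the absolute value of the sum is at most $3N+2n^2WN\le D$.

(b) We claim that no contact $\tau$ satisfies $n^2\le\tau<\tau_*-N$. Suppose one does, and take a flat cycle $C=[i,j]$ in $[\tau,\tau+N]$. Since $e_i>e_j\ge0$, we have $i>\tau$.

Take $n$ non-overlapping short cycles in $[\tau-n^2,\tau]$. By Lemma 6(a), each has mean less than $s_C+1/K<\mu+2/K$, hence at most $\mu$. By the pigeonhole principle on partial sums, a nonempty subfamily has total length divisible by $j-i$. Delete this subfamily, and insert extra copies of $C$ of the same total length just before $C$.

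Let $a$ be the start of the first deleted cycle, and let $\tilde u$ be the new utilities. They are unchanged up to time $a$, and have not decreased from time $i$ on. A new position at a time $t'\in(a,i)$ is a copy of an old position at a time $t$ with $t'<t\le j$, and
$$\tilde u_{t'}-\mu t'\ge u_t-\mu t.$$
By concavity, the mean slope of $p$ on $[t',t]$ is at least $s_C>\mu$. Hence
$$\tilde u_{t'}\ge p(t)-\mu(t-t')>p(t').$$
The new plan is safe, has no new contact, and has lost the contact $\tau$. This contradiction proves the claim.

Since $m>D>N\ge n^2$, the claim forces $\tau_1<n^2$ and $\tau_2\ge\tau_*-N$. Lemma 5(a) completes the proof. ∎

*Proof of Theorem 2(3).* Let $\Delta=u_{\tau_2}-u_{\tau_1}$. Either $m\le D$ and $|\Delta|\le DW$, or Lemma 8 applies. So the pair of integers $(m,\Delta)$ belongs to an explicit list of size polynomial in $n$ and $W$. By Lemma 5(b),
$$\Delta/m=p'(\tau_2)+c^*m=\beta_y(c^*)+c^*m.$$
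The function $\beta_y(c)+cm$ is strictly increasing. Exact search gives at most one candidate for each $(y,m,\Delta)$, and one of these is $c^*$. ∎

### 4.2 Theorem 3: NP-completeness

For membership in NP, guess $c^*$, which has polynomial size by Lemma 7, and apply Theorem 1 and (1).

For hardness we chain several copies of Example 1. Each waiting period is tested against one clause of a formula. The adversary forces all the periods to have the same length.

#### 4.2.1 A chain of cycles

Take a 3-CNF formula with $r-1\ge1$ clauses. Assign the first odd primes to its variables, and let $P$ be their product. An integer $x$ makes a variable true if its prime divides $x$. Whether $x$ satisfies clause $j$ depends only on $x$ modulo the product $m_j$ of the primes in that clause, and $m_j$ is polynomially bounded. If the formula is satisfiable, every interval of length $2P$ contains an odd integer that satisfies it.

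The graph has *stages* $r,r-1,\dots,0$.

- Stage $r$ is the vertex $v_0$, with a self-loop and an edge to stage $r-1$.
- For $0<j<r$, stage $j$ is a cycle on vertices $1,\dots,m_j$, entered at vertex $1$. Vertex $i$ has an edge to stage $j-1$ if $i$ satisfies clause $j$.
- Stage $0$ is a sink with a self-loop.

An edge that starts in stage $j$ has weight $j$, plus a *bonus* $B_j\ge0$ if it leads to stage $j-1$.

A plan that reaches the sink is determined by its last times $t_r<\dots<t_1$ in the stages. The constraint on these times is that $t_j-t_{j+1}$ satisfies clause $j$ for $0<j<r$. Writing $h$ for its final utility, we have
$$u_{t_j}=jt_j+\sum_{i>j}(B_i+t_i+1),\qquad h=\sum_{i=1}^r(B_i+t_i+1).\tag{3}$$

#### 4.2.2 Fixed variance

Fix $S>0$. Let $X$ be the least multiple of $16$ times the numerator of $S$ that exceeds $8r^3(3P^2+16S+1)$. Put
$$T=2rX,\qquad B=\frac{r^2X^3}{16S},\qquad d_j=2j-1.$$
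Choose the bonuses so that $B_1+\dots+B_j=d_j^2B$.

Let $z_j=T-t_j$, $y_j=2z_j+1$ and $h_0=d_r^2B+r(T+\frac32)$. Then $h=h_0-\frac12\sum_jy_j$. The *shortfall* of a plan is $h_0-\mathit{val}(\rho,T,S)$. The function
$$f(\lambda)=\frac{r^2\lambda}2+\frac{r^2X^3}{4\lambda^2}\qquad(\lambda>0)$$
has minimum $f(X)=\frac34r^2X$.

**Lemma 9.** *Some plan has shortfall at most $f(X)+\frac1{8r}$ if and only if the formula is satisfiable.*

*Proof.* Consider such a plan, and let $z=\lceil S\rceil$. All its utilities up to time $T+1$ are at most $h_0$. If it is outside the sink at time $T-z$, then $u_{T-z}\le h_0-B$. The distribution $\delta_z$ of Example 1 then gives shortfall at least $SB/(z(z+1))\ge r^2X$, which is too large.

So $z_j>z$ for all $j$, and $u_T=u_{T+1}=h$. Since $u_{t_j}\le h-d_j^2B$, the distribution $\delta_{z_j}$ gives
$$\mathit{val}(\rho,T,S)\le h-\frac{SBd_j^2}{z_j(z_j+1)}\le h-\frac{r^2X^3}4\Big(\frac{d_j}{y_j}\Big)^2.$$
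Let $\lambda=\min_jy_j/d_j$. As $\sum_jd_j=r^2$, the shortfall is at least
$$f(\lambda)+\frac12\sum_j(y_j-\lambda d_j).$$
Each $y_j-\lambda d_j$ is either zero or at least $1/d_r>1/(2r)$. So all are zero. Then $t_j-t_{j+1}=y_1$ for every $j<r$, and $y_1$ satisfies the formula.

Conversely, let the odd integer $x\in[X,X+2P]$ satisfy the formula. Take the plan with $y_j=d_jx$, which exists because $z_r\le rx\le T$. At a time $t$ in stage $j\ge1$,
$$h-u_t\le d_j^2B+rT,\qquad (T-t)(T-t+1)\ge z_j(z_j+1)\ge d_j^2(x^2-1)/4.$$
So the plan is safe for $h-\kappa(T-t)(T-t+1)$, where $\kappa=4(B+rT)/(x^2-1)$. By Lemma 1 and $x^2-1\ge X^2/2$, its shortfall is at most
$$\frac{r^2x}2+\kappa S\le f(x)+\frac{r^2}{2X}+\frac{16Sr^2}X.$$
Since $f''\le3r^2/(2X)$ on $[X,\infty)$, we have $f(x)\le f(X)+3r^2P^2/X$. The choice of $X$ gives the bound. ∎

#### 4.2.3 Fixed mean

We use the same chain with new parameters. Let $K=r+1$, $d_j=K-j$ and $\varphi(z)=K^2-(K-z)^2$. Put
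$$Y=64K^3P^2,\quad X=Y^4,\quad B=X^2/Y,\quad M=KX,\quad T=1,\quad S=M-1.$$
Set $B_j=(2j-1)B-(j-1)X-1$. Add a new initial vertex with one edge to stage $r$, of weight $(2r+1)B-rX+r$. This adds $(2r+1)B-rX$ to both formulas in (3). With $\xi_j=t_j-d_jX$, they become
$$u_{t_j}=B\varphi(d_j)+j\xi_j+\sum_{i>j}\xi_i,\qquad h=BK^2+\sum_j\xi_j.\tag{4}$$

In Lemma 1 we may assume $p(0)=0$, because adding $p(0)(t-1)$ to $p$ preserves both safety and $L(p)$. For such parabolas, $L(p)=p(M)/M$.

Let $g=\sum_jd_j=rK/2$ and $y_0=rY/(4K)$, so that
$$gy-\frac{K^2y^2}Y=\frac{r^2Y}{16}-\frac{K^2(y-y_0)^2}Y.\tag{5}$$
Finally, let $\Theta=BK^2+r^2Y/16-1/(8K)$.

**Lemma 10.** *We have $\mathit{val}(G,1,S)\ge\Theta/M$ if and only if the formula is satisfiable.*

*Proof.* **(First part)** Suppose $\rho$ is $p$-safe, $p(0)=0$ and $p(M)\ge\Theta$. Outside the sink we have $u_t\le B(K^2-1)+rt$. Since $rM<B$, the plan is in the sink at time $M$, and $h\le BK^2+rM<\frac43BK^2$.

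We may assume $p'(M)\ge0$. Otherwise, replace $p$ by the parabola through the origin with peak $(M,p(M))$, which is below $p$ on $[0,M]$ and never exceeds $h$. Also, $p$ has a peak before time $2M$, since otherwise $p(2M)\ge\frac43p(M)>h$. Hence
$$p(t)=A\varphi(t/\lambda),\qquad\text{with }\lambda=X+y,\quad0\le y\le X,\quad A\ge B.$$
Safety at the integer nearest to the peak gives $h\ge AK^2-A/(4\lambda^2)$. Thus $A\le2B$ and $AK^2\le h+1/(2Y)$. Since $p(M)=AK^2-AK^2y^2/\lambda^2$, we get
$$\Theta\le BK^2+\sum_j\xi_j+\frac1{2Y}-\frac{K^2y^2}Y\Big(\frac X\lambda\Big)^2.\tag{6}$$

Let $\Xi=\max\{0,\xi_1,\dots,\xi_r\}\le M$. Safety at $t_j$ and (4) give $(K-t_j/\lambda)^2\ge j^2-r\Xi/B$. As $t_j<K\lambda$ and $r\Xi/B\le1$, this implies $K-t_j/\lambda\ge j-r\Xi/B$. So the quantities $\sigma_j=d_j\lambda-t_j=d_jy-\xi_j$ satisfy
$$\sigma_j\ge-2r\Xi Y/X\ge-\Xi/2.\tag{7}$$
It follows that $\Xi\le2Ky$. Then (6) and $\Theta\ge BK^2+1$ give $K^2y^2/(4Y)\le2K^2y$, so $y\le8Y$.

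Put $\eta=32K^2/Y^2\le1/(128K^4)$. By (7), $\sigma_j\ge-\eta$. Since $(X/\lambda)^2\ge1-16Y/X$, replacing this factor by $1$ in (6) changes the right side by at most $32\eta$. With $\sum_j\xi_j=gy-\sum_j\sigma_j$ and (5), we obtain
$$\sum_j\sigma_j\le\frac1{8K}+\frac1{2Y}+32\eta.$$
Hence $|\sigma_j|\le1/(4K)$ for all $j$. As $d_r=1$, the integer $t_j-d_jt_r=d_j\sigma_r-\sigma_j$ is zero. So $t_j-t_{j+1}=t_r$ for every $j<r$, and $t_r$ satisfies the formula.

**(Second part)** Let $x=X+y$ satisfy the formula, where $y_0\le y\le y_0+2P\le Y$. Take $t_j=d_jx$, so that $h=BK^2+gy$. Put
$$A=h/K^2,\qquad\varepsilon=gyY/X\le K^2/Y^2,\qquad\lambda=x+\varepsilon,\qquad p(t)=A\varphi(t/\lambda).$$
Then $p(0)=0$ and $p\le h$. Since $\varphi'\ge2$ on $[0,K-1]$ and $\lambda\le2X$,
$$p(t_j)\le A\varphi(d_j)-2A\varepsilon/\lambda\le B\varphi(d_j)+gy-B\varepsilon/X=B\varphi(d_j)\le u_{t_j}.$$
On $[0,t_1]$ we have $p'\ge2A/\lambda\ge r$, while $u$ grows by at most $r$ per step within a stage. So safety at $t_j$ implies safety throughout stage $j$, and the plan is $p$-safe. Finally,
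$$p(M)\ge h-\frac{h(y+\varepsilon)^2}{X^2}\ge BK^2+gy-\frac{K^2y^2}Y-\frac{4K^4}{Y^2}.$$
Both $K^2(y-y_0)^2/Y$ and $4K^4/Y^2$ are at most $1/(16K)$. By (5), $p(M)\ge\Theta$. ∎

In both reductions the graph has polynomial size and all numbers have polynomial bit size. Theorem 3 follows.

## 5 Expected Finite-horizon: Higher Moments

We now give the stopping time a deadline $H$, written in unary. The input also contains rationals $m_1,\dots,m_k$, with $1\le k\le H$, that are the first $k$ moments of some distribution on $\{0,\dots,H\}$. The adversary chooses among all distributions on $\{0,\dots,H\}$ with these moments. Weights are in binary, and $N$ denotes the input size.

**Theorem 4.** *In this setting, the optimal value and an optimal plan can be computed in time $f(k)N^{O(k)}$ for a computable function $f$. When $k$ is part of the input, the threshold problem is NP-complete. Under ETH it has no algorithm with running time $f(k)N^{o(k)}$, for any $f$.*

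### 5.1 Theorem 4: Algorithm

We extend safety, contacts and feasibility to polynomials $p=\sum_{j\le k}a_jt^j$ on $\{0,\dots,H\}$. By linear programming duality, the optimal value is the maximum of $L(p)=a_0+\sum_{j\ge1}a_jm_j$ over the feasible polynomials.

A *signature* consists of times $0\le t_1<\dots<t_k<t_{k+1}=H$ and vertices $x_1,\dots,x_k$ such that some plan visits $x_i$ at time $t_i$ for all $i\le k$. Signatures play the role of the down-points of [1], and there are at most $(nH)^k$ of them. For a signature and $i\le k$, define
$$g_i(p)=\min_\pi\ \max_{t_i<t\le t_{i+1}}\frac{p(t)-p(t_i)-u_{t-t_i}(\pi)}{t-t_i}.$$
Here $\pi$ ranges over the paths of length $t_{i+1}-t_i$ from $x_i$ to $x_{i+1}$, with any endpoint allowed when $i=k$. The value $g_i(p)$ does not depend on $a_0$. It is computable in polynomial time in the same way as $\gamma$ in Section 4.1.2.

**Lemma 11.** *Some optimal polynomial satisfies $g_1(p)=\dots=g_k(p)=0$ for some signature.*

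*Proof.* The optimal polynomials form a closed set, on which $p(t)\le Wt$. Since $H\ge k$, those that maximize $\sum_{t=0}^Hp(t)$ form a nonempty compact set. Choose one whose coefficient vector has the largest Euclidean norm. It is not the midpoint of two distinct feasible polynomials.

Every $p$-safe plan therefore has at least $k+1$ contacts. Otherwise we could perturb $p$ in both directions by a nonzero polynomial that vanishes on them. Take the first $k$ contacts of a safe plan as the signature. Its segments show that $g_i(p)\le0$. If $g_i(p)<0$, splicing in a minimizing path would leave only $i$ contacts. ∎

The next lemma shows that a signature determines $a_1,\dots,a_k$. It is analogous to the uniqueness of hyperplanes that cut well-separated convex bodies in prescribed proportions [12].

**Lemma 12.** *Fix a signature, an index $0\le j\le k$, and coefficients $a_{j+1},\dots,a_k$. Exactly one choice of $a_1,\dots,a_j$ satisfies $g_1(p)=\dots=g_j(p)=0$. For $j=k$, it can be computed in time $f(k)N^{O(k)}$.*

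*Proof.* For two polynomials $p$ and $q$, let $d=p-q$ and $\Delta d(t)=d(t+1)-d(t)$. Corresponding fractions in $g_i(p)$ and $g_i(q)$ differ by an average of values of $\Delta d$ on $[t_i,t_{i+1}-1]$. So $g_i(p)-g_i(q)$ lies between the minimum and the maximum of $\Delta d$ on this interval. Hence
$$g_i(p)-g_i(q)=\Delta d(\xi_i)\quad\text{for some real }\xi_i\in[t_i,t_{i+1}-1].\tag{8}$$

We use induction on $j$, the case $j=0$ being trivial. Let $p_a$ solve the first $j-1$ equations with $a_j=a$ and $a_0=0$, and let $\psi(a)=g_j(p_a)$. For $a\ne a'$ and $d=p_a-p_{a'}$, the polynomial $\Delta d$ has degree $j-1$ and leading coefficient $j(a-a')$. By (8), it vanishes at $\xi_1<\dots<\xi_{j-1}$. Therefore
$$\psi(a)-\psi(a')=j(a-a')\prod_{i<j}(\xi_j-\xi_i).$$
Each factor of the product lies in $[1,H]$. So $\psi$ is continuous, strictly increasing and unbounded in both directions, and it has exactly one root.

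For each $i\le j$, the solution makes $p(t_i')-p(t_i)$ an integer of absolute value at most $HW$, for some $t_i'\in(t_i,t_{i+1}]$. These $j$ linear equations are nonsingular. Indeed, by Rolle's theorem, a homogeneous solution has a derivative of degree less than $j$ with $j$ distinct roots. Cramer's rule thus bounds the size of the root of $\psi$.

We find the root by exact search, evaluating $\psi$ recursively. Write the fixed coefficients over a common denominator. Each of the $k$ levels multiplies their bit size by a constant and adds a polynomial in $N$. Each search therefore takes $2^{O(k)}N^{O(1)}$ steps, and the total time is $2^{O(k^2)}N^{O(k)}$. ∎

For every signature, we compute $a_1,\dots,a_k$ by Lemma 12. Backward induction on the required utility, as in (2), then gives the largest feasible $a_0$ and a safe plan. By Lemma 11, the candidate with the largest $L(p)$ is optimal. This list of at most $(nH)^k$ plans does not depend on the moments.

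### 5.2 Theorem 4: Lower Bounds

For membership in NP, guess the first $H$ edges and solve the adversary's linear program.

For hardness, take lists $A_1,\dots,A_r$ of integers, and ask whether some choice of $\alpha_j\in A_j$ has sum zero. Let $H=2r$ and $k=H-1$, and prescribe the moments of the uniform distribution. Build a layered graph whose plans choose each $\alpha_j$ independently and have utilities
$$u_{2j}=-u_{2j-1}=\alpha_j\,(H+1)!\Big/\binom{H+1}{2j}.$$
Two vertices per list element suffice, with differences of utilities as weights and self-loops in the last layer.

The admissible distributions are
$$\delta(t)=\frac1{H+1}+\varepsilon(-1)^t\binom Ht,$$
where $\varepsilon$ ranges over an interval with $0$ in its interior. By Pascal's rule, the expected utility is $\varepsilon(H+1)!\sum_j\alpha_j$. So the optimal value is nonnegative exactly when some choice has sum zero.

Subset Sum reduces to this list problem, with a list $\{0,a\}$ for each number $a$ and a singleton for the negated target. This proves NP-hardness.

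For the last claim we use the standard grouping argument (compare [13]). Under ETH, there is $\varepsilon_0>0$ such that Subset Sum on $\ell$ numbers of polynomial bit size cannot be solved in time $O(2^{\varepsilon_0\ell})$. This follows from sparsification [14] and the textbook reduction from 3-SAT. Split the numbers into $r-1$ nearly equal groups and list the subset sums of each group. Then $N=2^{O(\ell/r)}\ell^{O(1)}$ and $k=2r-1$. For a large enough constant $r$, running time $f(k)N^{o(k)}$ would contradict this bound. ∎

## 6 Conclusion

Planning is tractable when the variance of the horizon is zero or unrestricted, but every fixed positive rational bound on it makes the problem NP-complete for binary inputs. The difficulty lies in choosing one number, the curvature of a parabola, since for each given curvature an optimal plan can be found in polynomial time. We have not optimized the exponents of our algorithms. Our algorithm for three or more moments needs a deadline in unary, and the complexity for a fixed number of such moments without a deadline remains open.
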